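# From Twins to Forgeries: The Price of Faking a Shared Physical Event in Memoryless Recordings

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-locked agreement between two sensors separates a physical event from its twin, another execution under the same condition. We ask how much tampering this evidence survives. In our model, frames are independent over time. An editor with unlimited computation sees both recordings and may insert, delete or replace frames of the candidate, but not of the query. Suppose first that the twin is independent of the query. For Gaussian or symmetric binary frames with correlation $\rho\le1/2$, we prove that
$$\Theta\big(\rho^2\sqrt{\log(1/\rho)}\big)$$
edits per frame are necessary and sufficient, in long recordings, to give the twin *exactly* the joint law of a true partner. Replacements alone need $\Theta(\rho)$. The law follows from two bounds for general memoryless sources, one in mutual information and one in total variation. The matching defense is an explicit score that pools the query at logarithmically many time scales. If instead the twin shares a drive of fixed positive strength with the query, the cost for scalar Gaussian and binary frames is linear in the event gap.

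## 1. Introduction

Two sensors that observe the same contact fluctuate together. Zhu, Liu, Lei, Wei and Yuen [1] use this to tell an event from a *twin event* recorded under the same condition. They show that features pooled over the whole recording converge to a function of the condition. A frame-by-frame correlation keeps an advantage over the twin, which they call the *event gap*. They regard this agreement as evidence of a common physical origin and name data provenance as an application.

That evidence depends on the clock. In their experiments, a shift by one token removes most of the gain, and their theory of realignment covers finitely many global offsets. Someone who wants to pass off a twin has far more freedom, since they can inspect the data and adjust the timing throughout the recording. Fooling one score would settle little, because another score might notice the adjustments. The question that matters is independent of the score:

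> ***How many frames must be edited before no test can tell a twin from the true event?***

We answer it up to constant factors for Gaussian and symmetric binary memoryless recordings. Our contributions are:

- **An exact forgery.** Let the two modalities share $I\le1$ nats per frame, and let the twin be independent of the query. Then $O(I\sqrt{\log(e/I)})$ edits per frame reproduce the law of a true pair exactly (Theorem 1).
- **A matching defense.** Let $v$ be the total variation distance of one frame pair from independence. A multiscale score withstands $\Omega(v^2\sqrt{\log(e/v)})$ edits per frame (Theorem 3). The two bounds agree whenever $I=O(v^2)$.
- **A separation between two kinds of twin.** For scalar Gaussian and binary frames, a shared drive of fixed strength changes the cost from nearly quadratic to linear in the event gap (Theorem 2).

## 2. Related Work

**Transport between processes.** Optimal transport under Hamming and edit costs gives the $\bar d$ and $\bar f$ distances of ergodic theory [2, 3]. Transport also measures distinguishability under attack [4]. Our distance edits one stream while the other stays fixed, so one deletion changes the pairing of all later frames. Marton's inequality [5] bounds it by $O(\sqrt I)$. We know of no earlier determination of its order. Our forgery borrows Marton's idea of paying for each change with a drop in entropy.

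**Timing chosen independently of the data.** Arias-Castro, Candès, Helgason and Zeitouni [6], and Chatterjee and Zeitouni [7], study the detection of a weak signal along an unknown lattice path. Their lower bound uses the unpredictable paths of [8, 9] and a second-moment calculation. We use both ideas. In their planar problem the path does not depend on the noise, and every fixed positive signal is eventually detectable. Heavy random deletion likewise leaves a positive information rate [10]. Our editor looks at the data and removes the dependence completely.

**Multiscale tests and matching.** Multiscale statistics were proposed against timing perturbations of network traffic in [11]. The estimate behind our defense is a version of the $(\log n)^{3/4}$ bound of Leighton and Shor [12], viewed, following Talagrand [13], as chaining over curves. We prove the version we need with the entropy form of chaining [14, 15].

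## 3. Forgery Is Cheap Unless the Drive Is Shared

### 3.1 The Cost of a Forgery

Fix the condition. A true pair consists of a query $X=(X_1,\dots,X_T)$ and a candidate $Y=(Y_1,\dots,Y_T)$. The frame pairs $(X_t,Y_t)$ are independent with law $P$ on a product of standard Borel spaces. The query and a twin have frame law $P'$, with the same marginals $P_X,P_Y$. A twin that shares only the condition has
$$P'=Q:=P_X\otimes P_Y .$$

Let $\operatorname{ed}(y,y')$ be the least number of single-frame insertions, deletions and replacements that turn $y'$ into $y$. Inserted and replaced frames may take any value. For two laws $\mu,\mu'$ of recording pairs with the same query marginal, put
$$W(\mu,\mu')=\inf\big\{\mathbb E\operatorname{ed}(Y,Y'):\ (X,Y)\sim\mu,\ (X,Y')\sim\mu'\big\}.$$
Couplings can be concatenated, so by subadditivity the limit
$$\operatorname{cost}(P,P')=\lim_{T\to\infty}\frac{W(P^{T},P'^{\,T})}{T}=\inf_T\frac{W(P^{T},P'^{\,T})}{T}$$
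exists.

A coupling can be read in either direction. Sampling $Y$ given $(X,Y')$ forges a true partner. Sampling $Y'$ given $(X,Y)$ disguises a true partner as a twin.

Any fixed budget $\delta>\operatorname{cost}(P,P')$ defeats every test. Indeed, if we concatenate independent copies of a nearly optimal coupling, the law of large numbers keeps the number of edits below $\delta T$ with probability tending to one.

### 3.2 Retiming Nearly Squares the Cost

Write
$$v=\operatorname{TV}(P,Q),\qquad I=\operatorname{KL}(P\|Q),\qquad \psi(s)=s\sqrt{\log(e/s)} .$$
With replacements alone the cost is exactly $v$, since each frame pair must then be coupled with its own counterpart. Insertions and deletions change the order of magnitude.

**Theorem 1 (The price of forgery).** *There are universal constants $c,C>0$ such that every memoryless source with $0<I\le1$ satisfies*
$$c\,\psi(v^2)\ \le\ \operatorname{cost}(P,Q)\ \le\ C\,\psi(I).$$

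**Corollary 1.** *Let the frames be jointly Gaussian, with any number of channels and canonical correlations $\rho_i$. If $s=\sum_i\rho_i^2\in(0,1/2]$, then*
$$\operatorname{cost}(P,Q)=\Theta\big(s\sqrt{\log(1/s)}\big)$$
*with universal constants. The same holds, with $s=\rho^2$, for uniform signs with correlation $\rho\in(0,1/2]$.*

The proofs are in Supplement A. The forgery is easiest to describe backwards. A very rough random change of clock would dilute the dependence, but it would need too many edits. We obtain the same output law while carrying out only a small part of it. The editor proposes random local shifts and makes a shift *exactly when the Metropolis rule [16] would reject it*. Such moves are rare once the law is close to independent. The slopes of moves at different time scales are orthogonal, so logarithmically many scales cost only the square root of a logarithm.

### 3.3 A Shared Drive Protects the Clock

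In the other regime of [1], the twin repeats the external drive of the query. It then has correlation $r>0$ with the query. The true partner has correlation $\rho>r$, and the event gap is $\rho-r$.

**Theorem 2 (Linear cost under a shared drive).** *Let $P_t$ be the law of two uniform signs with correlation $t$, or of two standard jointly Gaussian variables with correlation $t$. For $0<r<\rho\le1/2$,*
$$c(r)\,(\rho-r)\ \le\ \operatorname{cost}(P_\rho,P_r)\ \le\ C\,(\rho-r),$$
*where $c(r)>0$ depends only on $r$ and $C$ is universal.*

The drive makes the correct alignment visible in both recordings. An editor must preserve it, and so loses the advantage of retiming.

## 4. A Score Between Points and Trajectories

The lower bound in Theorem 1 comes from an explicit score. Let $a=dP/dQ-1$ and fix a budget $\delta=2^{-m}$ with $m\ge1$.

**Pooling at every scale.** For $R\in\{2,4,\dots,2^m\}$, consider the blocks $B=\{bR+1,\dots,(b+1)R\}$ contained in $[T]=\{1,\dots,T\}$. Each block of the query casts a centered vote on a candidate frame $y$:
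$$s_B(y)=\operatorname{sign}\sum_{i\in B}a(x_i,y),\qquad \bar s_B(y)=s_B(y)-\int s_B\,dP_Y .$$
The vote is tapered in time by
$$\theta_B(t)=R^{-1}\operatorname{dist}\big(t-\tfrac12,\ \mathbb R\setminus[bR,(b+1)R]\big).$$

**The joint score.** Summing over the blocks of all $m$ sizes, define
$$\Xi(t,y)=\sum_B\sqrt{|B|}\;\theta_B(t)\,\bar s_B(y),\qquad S(x,y)=\sum_j\Xi(j,y_j).$$

**Theorem 3 (Scales add up).** *There is a universal $c_0>0$ with the following property. Let $0<I\le1$ and $\delta=2^{-m}\le c_0v^2\sqrt m$. Outside events whose probabilities decay exponentially in $T$:*

1. *a true pair has $S(X,Y)>mvT/8$;*
2. *for an independent twin $Y'$, every $y$ with $\operatorname{ed}(y,Y')\le\delta T$ has $S(X,y)<mvT/8$.*

A true pair earns order $v$ per frame at each of the $m$ scales. An editor can earn only order $\sqrt\delta\,m^{3/4}$ per frame from all scales together.

**Remark (one scale is not enough).** For uniform signs and $\rho\le1/8$, $O(\rho^2)$ edits per frame raise the time-locked correlation of a twin above $\rho$ (Supplement A.4). As $\rho\to0$, the multiscale score therefore tolerates more edits by an unbounded factor.

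## 5. Conclusion

For weakly correlated Gaussian or binary memoryless recordings, editing a fraction of order $\rho^2\sqrt{\log(1/\rho)}$ of the frames can manufacture all the evidence of a shared event, and no smaller order can. Pooling over the whole recording loses the event, but pooling over all intermediate scales gives a defense of optimal order. A shared drive makes a small event gap much more expensive to fake.

---

# Supplementary Material

## A. Proofs

### A.1 Settings and notations

The letters $c,C$ and the relation $\lesssim$ denote universal constants, except where $c$ indexes a cell. Logarithms are natural. For a probability density $G$ with respect to a probability measure, $\operatorname{Ent}G=\int G\log G$. By Jensen's inequality,
$$0\le\operatorname{Ent}G\le\log\int G^2 .$$

Gluing couplings shows that $W$ satisfies the triangle inequality. Maximal coupling of each candidate frame, given the query frame, shows that $\operatorname{cost}(P,P')\le\operatorname{TV}(P,P')$.

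Besides the inequalities of Pinsker, Hoeffding and McDiarmid, we use two standard facts.

- **(F1)** *Marton's inequality* [5]. A law $\mu$ on $n$ coordinates can be coupled with a product law $\nu$ so that the expected number of differing coordinates is at most $\sqrt{n\operatorname{KL}(\mu\|\nu)/2}$.
- **(F2)** For i.i.d. centered integrable $a_1,\dots,a_R$, we have $\mathbb E|\sum a_i|\ge\sqrt{R/8}\;\mathbb E|a_1|$. This combines symmetrization, Khintchine's inequality with constant $1/\sqrt2$, and $(\sum a_i^2)^{1/2}\ge R^{-1/2}\sum|a_i|$.

### A.2 Theorem 1: the forgery

**Lemma 1 (Averaging with few moves).** *Let $(\Theta_b)_{b\in\mathbb R}$ be a measure-preserving flow on a probability space, and let $G\in L^2$ be a density. Draw $z$ from $G$ and, independently, $b$ uniformly from an interval symmetric about zero. Replace $z$ by $\Theta_bz$ with probability*
$$\big(1-G(\Theta_bz)/G(z)\big)_+ .$$
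*The result has density $\bar G=\mathbb E_b\,G\circ\Theta_b$, as it would if the move were always made. The probability of moving is at most $3\sqrt{\operatorname{Ent}G-\operatorname{Ent}\bar G}$.*

*Proof.* Write $G_b=G\circ\Theta_b$. The outgoing mass has density $\mathbb E_b(G-G_b)_+$. The incoming mass has density $\mathbb E_b(G_{-b}-G)_+=\mathbb E_b(G_b-G)_+$. So the new density is $G+\mathbb E_b(G_b-G)=\bar G$.

The probability of moving is $\mathbb E\varphi(b)$, where $\varphi(b)=\operatorname{TV}(G,G_b)$. Put
$$\Delta=\operatorname{Ent}G-\operatorname{Ent}\bar G=\mathbb E_b\operatorname{KL}(G_b\|\bar G).$$
For an independent copy $b'$, the triangle inequality and Pinsker's inequality give
$$\mathbb E\varphi(b-b')=\mathbb E\operatorname{TV}(G_b,G_{b'})\le2\sqrt{\Delta/2}.$$
The density of $b-b'$ is everywhere at least half that of $b$. Hence $\mathbb E\varphi(b)\le4\sqrt{\Delta/2}\le3\sqrt\Delta$. ∎

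**A rough random clock.** Let $M=2^m$ with $m\ge1$, and let $A$ be a large universal integer. For a dyadic interval $J\subset[0,M]$, let $\Lambda_J(t)=\operatorname{dist}(t,\mathbb R\setminus J)$.

For each *stage* $s\in\{0,\dots,m\}$ and each dyadic $J$ of length $2^j$ with $0\le j\le s$, draw an independent variable
$$b_{s,J}\ \text{ uniform on }\ \big[-A2^{(s-j)/8},\,A2^{(s-j)/8}\big].$$
Put $\ell^s=\sum_{s'\le s}\sum_Jb_{s',J}\Lambda_J$. Any sum of a subset of these terms is bounded in absolute value by
$$A\sum_{s\le m}\sum_{j\le s}2^{(s-j)/8}\,2^{j-1}\le3AM. \tag{1}$$
Set $K=4AM$. We evaluate functions at the points $t_c=c-\frac12$, $c\in[M]$, and identify a function with its vector of values there.

**Lemma 2 (Rough clocks rarely meet).** *Let $\tilde\ell^s$ be an independent copy of $\ell^s$, and let $N_s=\#\{c:|\ell^s(t_c)-\tilde\ell^s(t_c)|<2\}$. If $A$ is large enough, then $\mathbb E\,2^{N_s}\le2^{M/2^s}$.*

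*Proof.* The dyadic intervals of length $2^s$ are independent and identically distributed. It suffices to prove the bound $2$ for the count in $[0,2^s]$.

Condition on $\tilde\ell^s$ and on the stages before $s$. Let $E_c$ be the event that $c$ is counted. Let $\mathcal F_c$ be generated by those $b_{s,J}$ for which $J$ contains one of $t_1,\dots,t_c$. Then $E_c\in\mathcal F_c$.

For $0\le c<2^s$, the interval $[c,2^s]$ is a union of dyadic intervals with distinct lengths and disjoint interiors. Let $J$ be one of them, and let $t_{c'}\in J$ lie at distance $d\ge\frac12$ from its nearer endpoint. Take the dyadic $J'\subset J$ at that endpoint with $2d\le|J'|<4d$. Then $\Lambda_{J'}(t_{c'})=d$, and $b_{s,J'}$ is not among the generators of $\mathcal F_c$.

Given all other variables, $E_{c'}$ confines $b_{s,J'}$ to an interval of length $4/d$. Therefore
$$\Pr[E_{c'}\mid\mathcal F_c]\le\frac{2}{Ad}\Big(\frac{4d}{2^s}\Big)^{1/8}.$$
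The sum over $t_{c'}\in J$ is $\lesssim A^{-1}(|J|/2^s)^{1/8}$. Summing over the distinct lengths gives, for large $A$,
$$\sum_{c<c'\le2^s}\Pr[E_{c'}\mid\mathcal F_c]\le\tfrac12 .$$
By successive conditioning, $\sum_{c_1<\dots<c_k}\Pr[E_{c_1}\cap\dots\cap E_{c_k}]\le2^{-k}$. Expanding $\prod_c(1+\mathbf 1_{E_c})$ bounds its expectation by $2$. ∎

Let $\pi$ be the law of the integer vector $(\lfloor u_c+\ell^m(t_c)\rfloor)_{c\in[M]}$, where the $u_c$ are independent and uniform on $[0,1)$. Its entries lie in $[-K,K]$. Equal entries in two copies force the two clocks to be less than $2$ apart. So Lemma 2 gives, for independent $k,\tilde k\sim\pi$,
$$\mathbb E\,2^{\#\{c:\,k_c=\tilde k_c\}}\le2. \tag{2}$$

The next lemma reproduces the effect of $\pi$ with a much smoother clock that depends on the data.

**Lemma 3 (Imitating the rough clock).** *Let $\tau$ be an invertible measure-preserving map of a probability space $\Omega$. Let $f_1,\dots,f_M$ be densities such that*
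$$\int(f_c\circ\tau^{i})(f_c\circ\tau^{i'})\le1+\mathbf 1\{i=i'\}\qquad\text{for }|i|,|i'|\le K .$$
*Draw $\omega_c\sim f_c$ independently. There is a random integer vector $k\in[-K,K]^M$ with these properties.*

- *(a) The law of $(\tau^{k_c}\omega_c)_c$ is the one it would have if $k$ were drawn from $\pi$ independently of $\omega$.*
- *(b) With $k_0=k_{M+1}=0$, we have $\mathbb E\sum_{c=0}^M|k_{c+1}-k_c|\lesssim M\sqrt m$.*
- *(c) The vector $k$ is a function of independent randomness and of the numbers $f_c(\tau^i\omega_c)$ with $|i|\le2K$.*

*Proof.* *Step 1 (real shifts).* Attach an independent uniform phase $u_c\in[0,1)$ to each $\omega_c$. A vector $\ell\in\mathbb R^M$ acts coordinatewise by
$$\Theta_\ell(\omega,u)=\big(\tau^{\lfloor u_c+\ell_c\rfloor}\omega_c,\ (u_c+\ell_c)\bmod1\big)_c .$$
This is a measure-preserving action of the additive group $\mathbb R^M$. The initial density is $F=\prod_cf_c(\omega_c)$.

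If $|\ell_c-\tilde\ell_c|\ge1$, then $\lfloor u_c-\ell_c\rfloor\ne\lfloor u_c-\tilde\ell_c\rfloor$. So for vectors bounded by $3AM$,
$$\int(F\circ\Theta_{-\ell})(F\circ\Theta_{-\tilde\ell})\le2^{\#\{c:\,|\ell_c-\tilde\ell_c|<1\}}.$$
Put $F^s=\mathbb E\,F\circ\Theta_{-\ell^s}$. By Lemma 2,
$$\operatorname{Ent}F\le M,\qquad \operatorname{Ent}F^s\le M2^{-s}. \tag{3}$$

*Step 2 (the procedure).* Go through the pairs $(s,J)$ in a fixed order with $s$ nondecreasing. At each pair, apply Lemma 1 to the flow $b\mapsto\Theta_{b\Lambda_J}$, with proposal $b_{s,J}$ and with $G$ the density of the current state. By induction, the density after each step is the one obtained by accepting all proposals so far. After stage $s$ it is $F^s$.

Let $\hat b_{s,J}$ equal $b_{s,J}$ if the move is made and $0$ otherwise. Put
$$\ell=\sum_{s,J}\hat b_{s,J}\Lambda_J,\qquad k_c=\lfloor u_c+\ell(t_c)\rfloor .$$
The final state is $\Theta_\ell(\omega,u)$ and has density $F^m$. Forgetting the phases gives (a).

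By (1), every density used is a mixture of shifts of $F$ by at most $K$. It is evaluated only at shifts of the initial state by at most $K$. This gives (c).

*Step 3 (steep moves are rare).* The entropy drops are nonnegative. By (3), those in stage $s$ sum to at most $2M2^{-s}$. There are $M2^{-j}$ intervals of length $2^j$. By Lemma 1 and Cauchy–Schwarz, their average probability of moving in stage $s$ is $\lesssim2^{-(s-j)/2}$.

Let $h_{s,j}=\sum_{|J|=2^j}\hat b_{s,J}\Lambda_J'$, and use the norm $\|h\|^2=M^{-1}\mathbb E\int_0^Mh^2$. Since $|\Lambda'_J|=1$ on $J$,
$$\|h_{s,j}\|^2\lesssim2^{(s-j)/4}\,2^{-(s-j)/2}=2^{-(s-j)/4}.$$
The triangle inequality gives $\|\sum_sh_{s,j}\|\lesssim1$ for every $j$.

*Step 4 (scales are orthogonal).* The derivatives $\Lambda_J'$ are Haar functions. The sums $\sum_sh_{s,j}$ for different $j$ are therefore orthogonal in $L^2[0,M]$ for every outcome, however their coefficients were chosen. Hence $\|\ell'\|^2\lesssim m$ and $\mathbb E\int|\ell'|\lesssim M\sqrt m$. Finally, $\ell(0)=\ell(M)=0$, and rounding adds at most $2(M+1)$ to the variation. This gives (b). ∎

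We now return to recordings. Put $L=dP/dQ$. A *matching* is a strictly increasing map $\sigma$ from a subset of $[n]$ into $[n]$, identified with its set of pairs. Let $P_\sigma$ be the law with density $L_\sigma=\prod_{(i,j)\in\sigma}L(x_i,y_j)$ with respect to $Q^n$.

**Lemma 4 (Overlap of two matchings).** *If $\mathbb E_Q(L-1)^2\le\chi$, then $\mathbb E_{Q^n}L_\sigma L_{\tilde\sigma}\le(1+\chi)^{|\sigma\cap\tilde\sigma|}$.*

*Proof.* The union of the matchings is a bipartite multigraph made of paths and cycles. On a cycle, both matchings are increasing bijections between the same two sets, so they coincide. Every cycle is thus a doubled edge, and contributes $\mathbb E_QL^2\le1+\chi$. A path contributes $1$: integrate out its end vertices one at a time, using that $L$ integrates to $1$ in either variable. ∎

**Proof of the upper bound in Theorem 1.** In Steps 1–4 we assume $\mathbb E_Q(L-1)^2\le\chi$, where $\chi>0$ is below a small universal constant. We show that $\operatorname{cost}(P,Q)\lesssim\psi(\chi)$. Choose $M=2^m$ with $\chi^{-1/3}\le M<2\chi^{-1/3}$.

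*Step 1 (schemes).* An *$(n,r,\varepsilon)$-scheme* is a set $D\subset[n]$ together with a random matching $\sigma$ with domain $D$, such that $|\sigma(i)-i|\le r$ and:

- (i) $\mathbb E(1+\chi)^{|\sigma\cap\tilde\sigma|}\le2$ for an independent copy $\tilde\sigma$;
- (ii) $W(P_{\mathrm{id}|B},\ \mathbb EP_{\sigma|B})\le\varepsilon n$ for every $B\subset D$.

The identity on $[n_0]$, with $n_0=\lfloor1/(2\chi)\rfloor$, is an $(n_0,0,0)$-scheme.

*Step 2 (enlarging a scheme).* Given a scheme, put $p=2r+1$ and $g=r+3Kp$, and suppose $2g<n$. Place $M$ cells of length $n$ side by side. In each cell keep the domain $D\cap(g,n-g]$. In cell $c$, in local coordinates, use the matching
$$i\mapsto\sigma_c(i)+pk_c ,$$
where the $\sigma_c$ are independent copies of $\sigma$ and $k\sim\pi$ is independent of them. Every image stays in its cell. So this is a matching on $[Mn]$ with displacement at most $r+Kp$.

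Since $p>2r$, two copies have no common pair in a cell where $k_c\ne\tilde k_c$. Given $k$ and $\tilde k$, the other cells are independent and each contributes a factor of at most $2$. Property (i) for the new scheme follows from (2).

*Step 3 (the cost of enlarging).* Let $B$ be a subset of the new domain, with part $B_c$ in cell $c$. Apply (ii) in every cell, at total cost $\varepsilon Mn$. We reach the product law with cell densities $f_c=\mathbb EL_{\sigma|B_c}$.

Let $\tau$ rotate the candidate frames of a cell cyclically by $p$ places, leaving the query fixed. It preserves $Q^n$. The density $f_c$ involves only candidate positions in $(3Kp,\,n-3Kp]$, so rotating by at most $Kp$ places causes no wraparound of these positions. Lemma 4, property (i) and $p>2r$ verify the hypothesis of Lemma 3. Let $k$ be the vector it provides. By (a), rotating cell $c$ by $pk_c$ produces exactly the law required by the new scheme.

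Rotations are expensive, so we produce their law differently. Call the candidate positions $(Kp,\,n-Kp]$ the *core* of a cell and the rest its *margins*. By (c), $k$ depends only on the query, the cores and independent randomness. Given these, the margin frames are i.i.d. with law $P_Y$. The rotated recording therefore consists of the cores, each translated by $pk_c$, with i.i.d. frames in all other positions.

We get the same law by changing the length of the stretch of margin between cores $c$ and $c+1$ by $p(k_{c+1}-k_c)$, for $0\le c\le M$. Here $c=0$ and $c=M$ denote the two ends. We delete frames from the end of the stretch or append fresh samples of $P_Y$. The new lengths are nonnegative because $|k_c|\le K$. By (b), the expected number of edits is $\lesssim pM\sqrt m$.

We have thus built an $(Mn,\ r+Kp,\ \varepsilon+Cp\sqrt m/n)$-scheme.

*Step 4 (three enlargements).* After $h$ enlargements, $n_h=M^hn_0$ and $p_h=(2K+1)^h$. For $h\le3$,
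$$p_h/n_h\lesssim\chi,\qquad g_h/n_h\lesssim M\chi\lesssim\chi^{2/3}.$$
So the condition $2g_h<n_h$ holds. The third scheme has length $n=n_3\gtrsim\chi^{-2}$ and $\varepsilon\lesssim\chi\sqrt m$. Its domain $D$ omits a fraction $O(\chi^{2/3})$ of the frames. Consider the chain
$$P^{n}\ \longrightarrow\ P_{\mathrm{id}|D}\ \longrightarrow\ \mathbb EP_\sigma\ \longrightarrow\ Q^{n}.$$

- The first arrow replaces each frame outside $D$ with probability $v\le\sqrt\chi$. It costs $O(\chi^{7/6})$ per frame.
- The second costs $O(\chi\sqrt m)$ per frame, by (ii).
- For the third, (i) and Lemma 4 give $\operatorname{KL}(\mathbb EP_\sigma\|Q^n)\le\log2$. Apply (F1) conditionally on the query and average with Jensen's inequality. The cost is $O(n^{-1/2})=O(\chi)$ per frame.

Hence $\operatorname{cost}(P,Q)\lesssim\psi(\chi)$.

*Step 5 (from $\chi$ to $I$).* Since $\operatorname{cost}\le1$, we may assume that $I$ is small. Let $\kappa=\mathbb E_Q(L-2)_+$. The elementary inequality
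$$L\log L-L+1\gtrsim(\min(L,2)-1)^2+(L-2)_+$$
shows that $\kappa$ and $\mathbb E_Q(\min(L,2)-1)^2$ are both $O(I)$.

Let $\kappa_1(x)=\int(L-2)_+\,dP_Y$ and $\kappa_2(y)=\int(L-2)_+\,dP_X$. These functions take values in $[0,1]$ and have mean $\kappa$. Define
$$L^\circ=\frac{\min(L,2)+\kappa_1(x)+\kappa_2(y)}{1+\kappa}.$$
It integrates to $1$ in either variable, so it is the density of a law $P^\circ$ with the same marginals as $P$. Moreover,
$$\mathbb E_Q|L^\circ-L|\le4\kappa,\qquad \mathbb E_Q(L^\circ-1)^2\lesssim I .$$
Steps 1–4 apply to $P^\circ$ with $\chi=CI$. Therefore $\operatorname{cost}(P,Q)\le2\kappa+\operatorname{cost}(P^\circ,Q)\lesssim\psi(I)$. ∎

### A.3 Theorem 3 and the lower bound in Theorem 1

Fix the query. For each block size $R$, the function $t\mapsto\sum_{|B|=R}\theta_B(t)\bar s_B(y)$ is bounded by $1$ and is $(2/R)$-Lipschitz. Summing over $R$ gives, for all real $t,t'$ and all $y$,
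$$\int\Xi(t,y)\,dP_Y(y)=0,\qquad|\Xi|\le4\delta^{-1/2},\qquad|\Xi(t,y)-\Xi(t',y)|\lesssim\sqrt{|t-t'|}. \tag{4}$$

For a bounded measurable $h:[0,T]\to\mathbb R$, put
$$Z(h)=\sum_{j=1}^T\int_{j-1}^j\Xi\big(j+h(t),Y_j'\big)\,dt .$$
Let $\mathcal L$ be the finite set of integer sequences $\ell_1,\dots,\ell_T$ with $\sum_j|\ell_j-\ell_{j-1}|\le\delta T$, where $\ell_0=0$. We view $\ell$ as the step function equal to $\ell_j$ on $(j-1,j]$.

**Lemma 5 (What retiming can earn).** *If the $Y_j'$ are i.i.d. with law $P_Y$ and $T\ge\delta^{-2}$, then*
$$\mathbb E\max_{\ell\in\mathcal L}Z(\ell)\lesssim T\sqrt\delta\,m^{3/4}.$$

*Proof.* *Step 1 (selection).* Suppose a finite family satisfies $\mathbb Ee^{\lambda Z_\alpha}\le e^{\lambda^2V_\alpha/2}$ for all $\lambda>0$. Let $\hat\alpha$ be any random index, with law $w$ and Shannon entropy $H$. Then
$$\mathbb E\Big[w(\hat\alpha)\,e^{\lambda Z_{\hat\alpha}-\lambda^2V_{\hat\alpha}/2}\Big]\le\sum_\alpha w(\alpha)=1 .$$
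Jensen's inequality and optimization over $\lambda$ give
$$\mathbb EZ_{\hat\alpha}\le\sqrt{2H\,\mathbb EV_{\hat\alpha}}. \tag{5}$$
By (4) and Hoeffding's lemma, we may take $V\lesssim\|h-\tilde h\|_1$ for $Z(h)-Z(\tilde h)$, and $V\lesssim T/\delta$ for $Z(h)$.

*Step 2 (curves).* Let $\ell$ be the maximizer. Draw its graph in the coordinates $(\delta t,\ell)$, starting at the origin and including the vertical segments. Continue it horizontally beyond $\delta T$. Let $\gamma:[0,n]\to\mathbb R^2$ parametrize it by arc length, where $n\in[3\delta T,4\delta T]$ is a fixed multiple of $2^m$. The first coordinate of $\gamma$ is nondecreasing and ends at or beyond $2\delta T$.

For $-m\le k\le m$, let $\gamma_k$ interpolate $\gamma$ linearly between multiples of $2^k$. Put $q=m^{-1/2}$. Let $\hat\gamma_k$ be obtained by rounding the vertices of $\gamma_k$ down to the grid $q2^k\mathbb Z^2$. Then:

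- $\hat\gamma_k$ is $3$-Lipschitz and lies within $\sqrt2\,q2^k$ of $\gamma_k$;
- $\hat\gamma_k$ determines $\hat\gamma_{k+1}$;
- its first coordinate is nondecreasing and covers $[0,\delta T]$.

Let $h_k(t)$ be the height of $\hat\gamma_k$ above $\delta t$. It is defined for almost every $t\in[0,T]$.

*Step 3 (areas).* Let $\alpha,\tilde\alpha$ be $3$-Lipschitz curves from the origin whose first coordinates are nondecreasing and cover $[0,\delta T]$. Their height functions satisfy
$$\|h-\tilde h\|_1\le\frac6\delta\int_0^n|\alpha-\tilde\alpha| . \tag{6}$$
To see this, let $s(u)$ and $\tilde s(u)$ be the parameters at which the first coordinates equal $u$. The heights above $u$ differ by at most
$$|\alpha-\tilde\alpha|(s(u))+3|s(u)-\tilde s(u)| .$$
By a change of variables, the first term integrates to at most $3\int|\alpha-\tilde\alpha|$. So does the second, because the area between two monotone functions equals the area between their inverses. Substituting $u=\delta t$ gives (6).

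Define $\beta_k^2=n^{-1}\mathbb E\int|\gamma_k'-\gamma_{k+1}'|^2$. The $\gamma_k'$ are dyadic averages of the unit vector $\gamma'$. By orthogonality $\sum_k\beta_k^2\le1$, so
$$\sum_{k=-m}^{m-1}(q+\beta_k)\lesssim\sqrt m . \tag{7}$$
On each dyadic interval of length $2^{k+1}$, the function $\gamma_k-\gamma_{k+1}$ is a tent of height $2^k|\gamma_k'-\gamma_{k+1}'|$. Hence (6) gives
$$\mathbb E\|h_k-h_{k+1}\|_1\lesssim T2^k(q+\beta_k). \tag{8}$$

*Step 4 (entropies).* Write $H(\hat\gamma_k)=n2^{-k}\eta_k$. Each increment of $\hat\gamma_m$ has $O(m)$ possible values, so $\eta_m\le\log(Cm)$.

Given $\hat\gamma_{k+1}$, each old vertex has at most four possible positions in $\hat\gamma_k$. Each new vertex differs from the corresponding midpoint of $\hat\gamma_{k+1}$ by $q2^k\xi$, where $\xi\in\mathbb Z^2$ and $|\xi|\le C+|\gamma_k'-\gamma_{k+1}'|/q$. Comparison with the law proportional to $e^{-|\xi|}$ gives $H(\xi)\le C+\mathbb E|\xi|$. Therefore
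$$\eta_k\le\tfrac12\eta_{k+1}+C(1+\beta_k/q).$$
Summing and using (7), we obtain
$$\sum_k\eta_k\lesssim m . \tag{9}$$

*Step 5 (chaining).* Decompose
$$Z(\ell)=Z(h_m)+\sum_{k=-m}^{m-1}\big(Z(h_k)-Z(h_{k+1})\big)+\big(Z(\ell)-Z(h_{-m})\big).$$
By (5), the first term has mean $\lesssim T\sqrt{\delta\log(Cm)}$. By (6), $\|\ell-h_{-m}\|_1\lesssim\delta T$. So (4) and Cauchy–Schwarz bound the last term by $CT\sqrt\delta$ for every outcome.

For the $k$th term of the sum, apply (5) with index $\hat\gamma_k$ and use (8). Its mean is $\lesssim T\sqrt{\delta(q+\beta_k)\eta_k}$. By Cauchy–Schwarz, (7) and (9), these means total
$$\lesssim T\sqrt\delta\,\big(\sqrt m\cdot m\big)^{1/2}=T\sqrt\delta\,m^{3/4}.\qquad∎$$

**Proof of Theorem 3.** *Step 1 (a true pair).* Let $i\in B$ with $|B|=R$, and let $Y^*\sim P_Y$ be independent of the query. Both $\bar s_B$ and $a(x,\cdot)$ have mean zero under $P_Y$. So
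$$\mathbb E\,\bar s_B(Y_i)=\mathbb E\big[a(X_i,Y^*)s_B(Y^*)\big]=\frac1R\,\mathbb E\Big|\sum_{i'\in B}a(X_{i'},Y^*)\Big|\ge\frac{v}{\sqrt{2R}} .$$
The second equality uses symmetry among the frames of $B$. The inequality is (F2), applied conditionally on $Y^*$, with $\mathbb E_Q|a|=2v$.

Since $\sum_{i\in B}\theta_B(i)=R/4$, each scale contributes at least $(T-R)v/(4\sqrt2)$ to $\mathbb ES$. Thus $\mathbb ES\ge mvT/6$ for large $T$. The score is a sum of independent bounded contributions from stretches of at most $2^m$ frames. Hoeffding's inequality gives part 1.

*Step 2 (an edited twin).* Take an alignment of $Y'$ and $y$ with at most $\delta T$ edits. Let $\ell_j$ be the number of insertions minus the number of deletions up to frame $j$ of $Y'$. Then $\ell\in\mathcal L$, and each unedited frame $j$ lands at position $j+\ell_j$. Each edit affects at most one term of $S(X,y)$ and one term of $Z(\ell)$. By (4),
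$$S(X,y)\le\max_{\ell\in\mathcal L}Z(\ell)+8\sqrt\delta\,T .$$
Given $X$, Lemma 5 bounds the mean of the right side by $CT\sqrt\delta\,m^{3/4}\le C\sqrt{c_0}\,mvT$. For small $c_0$ this is at most $mvT/12$. Changing one frame of $Y'$ changes the maximum by at most $8\delta^{-1/2}$. McDiarmid's inequality gives part 2. ∎

**Proof of the lower bound in Theorem 1.** Put $c_1=\frac12\min(c_0,1)$. Let $\delta=2^{-m}$ be the largest power of two not exceeding $c_1\psi(v^2)$. Since $\psi(v^2)\le v$,
$$m\ge\log_2(2/v)\ge\tfrac12\log(e/v^2).$$
Hence $\delta\le c_0v^2\sqrt m$. By Theorem 3, every coupling has $\operatorname{ed}(Y,Y')>\delta T$ with probability $1-o(1)$, uniformly over couplings. So $\operatorname{cost}(P,Q)\ge\delta\ge c_1\psi(v^2)/2$. ∎

### A.4 Corollary 1 and the remark

**Proof of Corollary 1.** For signs, $v=\rho/2$ and $I\le\rho^2$.

For Gaussian frames, use canonical coordinates. Then
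$$I=-\tfrac12\sum_i\log(1-\rho_i^2)\le s,\qquad\|a\|_2^2=\prod_i(1-\rho_i^2)^{-1}-1\le2s,$$
with norms taken under $Q$. The function $U=s^{-1/2}\sum_i\rho_ix_iy_i$ has $\|U\|_4\lesssim1$ and $\mathbb E_Q[Ua]=\sqrt s$. Hölder's inequality gives
$$\sqrt s\le\|U\|_4\,\|a\|_1^{1/2}\,\|a\|_2^{1/2},$$
so $v\gtrsim\sqrt s$. In both cases, apply Theorem 1 and the monotonicity of $\psi$ on $(0,1]$. ∎

**Proof of the remark.** Cut the recordings into blocks of $n+1=\lfloor1/(16\rho^2)\rfloor$ frames. In each block, consider
$$A_0=\sum_{i\le n}X_iY_i',\qquad A_1=\sum_{i\le n}X_iY'_{i+1}.$$
The $2n$ products are independent uniform signs, because they correspond to the edges of a path. By (F2),
$$\mathbb E\max(A_0,A_1)=\tfrac12\mathbb E|A_0-A_1|\ge\sqrt n/4 .$$
Delete the last or the first candidate frame, whichever realizes the maximum, and append $X_{n+1}$. This takes two edits per block. The limiting correlation is at least $(\sqrt n/4+1)/(n+1)>\rho$. ∎

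### A.5 Theorem 2: a shared drive

The upper bound follows from $\operatorname{cost}\le\operatorname{TV}(P_\rho,P_r)\lesssim\rho-r$. For Gaussian frames, the last step uses Pinsker's inequality and $\operatorname{KL}(P_\rho\|P_r)\lesssim(\rho-r)^2$ on $[0,\frac12]$.

Taking signs of all frames does not increase edit distance. It turns a Gaussian correlation $t$ into $\frac2\pi\arcsin t$, whose derivative is at least $2/\pi$. So it suffices to prove the lower bound for signs. Under $P_t$, write $Y_j=X_j\xi_j$, where the $\xi_j$ are i.i.d. signs of mean $t$, independent of $X$.

*Step 1 (a Lipschitz score).* For $\lambda\ge4$, define
$$G(x,y)=\max_\sigma\Big[\sum_{(i,j)\in\sigma}x_iy_j-\lambda\,(T-|\sigma|)\Big],$$
where the maximum runs over matchings on $[T]$. Let $y$ and $y'$ have length $T$. Transferring a matching along the unedited frames loses at most $\operatorname{ed}(y,y')$ pairs. Hence
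$$|G(x,y)-G(x,y')|\le(1+\lambda)\operatorname{ed}(y,y'). \tag{10}$$

*Step 2 (the optimizer finds the clock).* Let $t\in[r,\frac12]$. Let $\sigma^*$ be the optimizer, with ties broken by a fixed rule. Put $U(\sigma)=\#\{j:(j,j)\notin\sigma\}$.

Comparison with the identity gives $T-|\sigma^*|\le2T/\lambda$. A matching is determined by its domain and range. So at most $e^{2Th(2/\lambda)}$ matchings are this large, where $h$ is the binary entropy.

Fix such a matching $\sigma$ with $U=U(\sigma)\ge T/32$. It can score as high as the identity only if
$$\sum_{(i,j)\in\sigma,\ i\ne j}X_iX_j\xi_j\ \ge\sum_{j:\,(j,j)\notin\sigma}\xi_j .$$
An increasing map has no cycles other than fixed points. The edges $\{i,j\}$ on the left therefore form a forest. Given $\xi$, the left side is a sum of at most $U$ independent uniform signs. The right side is a sum of $U$ independent signs of mean at least $r$. Comparing each side with $rU/2$, Hoeffding's inequality bounds the probability by
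$$2e^{-r^2U/8}\le2e^{-r^2T/256}.$$
Choose $\lambda=\lambda(r)$ so that $2h(2/\lambda)\le r^2/512$. A union bound gives $\mathbb EU(\sigma^*)\le T/16$ for large $T$, uniformly in $t\in[r,\frac12]$.

*Step 3 (differentiation).* The function $g(t)=\mathbb E_{P_t^T}G$ is a polynomial, and
$$g'(t)=\sum_j\tfrac12\,\mathbb E\big[G|_{\xi_j=1}-G|_{\xi_j=-1}\big].$$
Let $E_j$ be the event that the optimizer omits $(j,j)$ after $\xi_j$ is set to $-1$. The $j$th half-difference equals $1$ outside $E_j$ and is always at least $-1$.

The event $E_j$ is independent of $\xi_j$, and $\Pr[\xi_j=-1]\ge\frac14$. So $\Pr[E_j]\le4\Pr[(j,j)\notin\sigma^*]$, and
$$g'(t)\ge T-8\,\mathbb EU(\sigma^*)\ge T/2 .$$
Integrating from $r$ to $\rho$ and using (10) gives
$$\operatorname{cost}(P_\rho,P_r)\ge\frac{\rho-r}{2(1+\lambda)}.\qquad∎$$

## B. Scope and outlook

The results concern long recordings with independent frames and a known frame law. They have not been tested on sensor data, and the constants are not optimized. The forgery uses lookahead and may insert synthetic frames. We make no claim that it is computationally efficient in $1/I$. The lower bounds assume that the query is not edited.

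Three questions remain open: the cost for sources with memory, the cost when both streams may be edited, and the crossover between Theorems 1 and 2 when the drive and the event gap vanish together.
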